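\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\brv}{\mathsf{BRVal}}
\newcommand{\pbr}{\mathsf{\widetilde{BR}}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\sfs}{\mathsf{s}}
\newcommand{\sfx}{\mathsf{x}}
\newcommand{\sfw}{\mathsf{w}}
\newcommand{\p}{\bm{p}}
\newcommand{\q}{\bm{q}}
\newcommand{\M}{\bm{M}}
\newcommand{\K}{\bm{K}}
\newcommand{\HH}{\bm{H}}

\title{No Oracle Accelerates Double Oracle in Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dziwoki and Hor\v{c}\'ik asked whether Double Oracle with perturbed best responses finds an approximate Nash equilibrium of every $n\times n$ zero-sum game in $O(\log n)$ expected iterations. We show that it does not, and that no other way of choosing the responses helps. There is an explicit symmetric game in which Double Oracle needs $n-1$ iterations to reach constant accuracy with \emph{every} oracle returning pure strategies, even one that knows the whole game. The bound holds on an open set of games and for all tie-breaking rules. We then determine what perturbations do achieve. If the subgame equilibria are averaged, a suitable perturbation reduces the worst-case number of iterations to $\widetilde O(\sqrt n)$, and every continuous perturbation needs $\Omega(\sqrt n)$. If the oracle also responds to this average, in small batches, $O(\log n)$ iterations suffice.
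\end{abstract}

\section{Introduction}

Many two-player zero-sum games are too large to be written down, yet allow one to compute a best response to a given mixed strategy. A standard way to approximate a Nash equilibrium (NE) of such a game is \emph{Double Oracle} (DO) \citep{mcmahan}, which also underlies \emph{Policy Space Response Oracles} \citep{lanctot}. DO has two components. A \emph{meta-solver} computes an NE of the subgame formed by the strategies found so far, and an \emph{oracle} extends the subgame by one pure strategy for each player.

Every $n\times n$ game with bounded payoffs has an $\varepsilon$-NE supported on $O(\log n/\varepsilon^2)$ strategies \citep{althofer,lipton}. Nevertheless, DO may need $\Omega(n)$ iterations \citep{zs}. \citet{dh} proposed to close this gap by randomly perturbing the utilities before each best response is selected. They proved that perturbed Fictitious Play needs $O(\log n/\varepsilon^2)$ expected iterations in every game. They also showed that the perturbed version of DO, called \emph{Stochastic Double Oracle} (SDO), solves two hard games of Zhang and Sandholm in $O(\log n)$ expected iterations. Whether SDO is logarithmic in all games was left open.

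Those two games are hard only because exact best responses are poor choices: an oracle that knew the equilibrium would finish at once. So a broader question lies behind the open problem. Can DO be made fast by improving its oracle?

Our main result, Theorem~\ref{th:main}, answers this negatively. We construct a game in which every subgame containing the initial strategies has only highly exploitable equilibria, unless it contains at least $n-1$ rows and $n-1$ columns. This is a property of the matrix, so it applies to all oracles at once. In the worst case, no oracle saves more than one iteration compared with listing the strategies in a fixed order.

The obstacle is the requirement to return an equilibrium of the last subgame. Once it is dropped, perturbations provably help. With a suitable distribution, the average of the subgame equilibria computed by SDO is an $\varepsilon$-NE after $\widetilde O(\sqrt n/\varepsilon^2)$ iterations (Theorem~\ref{th:upper}). The exponent of $n$ is optimal, however the generated strategies are combined (Theorem~\ref{th:lower}). Logarithmic convergence becomes possible if the oracle responds to the average as well (Theorem~\ref{th:asdo}). Table~\ref{tab} summarizes these results.

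\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
Oracle & Responds to & Output & Iterations\\
\hline
exact & last equilibrium & any mixture & $\Theta(n)$ (known)\\
best possible & anything & last equilibrium & $\geq n-1$\\
best continuous perturbation & last equilibrium & average or any mixture & $\widetilde\Theta(\sqrt n)$\\
Gumbel perturbation & average & average & $O(\log n)$\\
\hline
\end{tabular}
\caption{Worst-case numbers of iterations for a small constant $\varepsilon$. The last line uses $O(\log\log n)$ responses per iteration.}
\label{tab}
\end{table}

\section{Related Work}

The earlier lower bounds fix the oracle. \citet{zs} proved that DO with exact best responses needs $\Omega(n)$ iterations in the bigger-number game, and they encoded this game as a small partially-observable stochastic game (POSG). \citet[Proposition~3.9]{lihuang} showed that this bound holds for every meta-solver. \citet{global} proved a related result for exact equilibria and all meta-solvers that see only the subgame. Thus changing the meta-solver alone does not help. Theorem~\ref{th:main} is the counterpart for the oracle, and we are not aware of an earlier linear lower bound at constant accuracy that holds for all oracles. A chain in which each number is beaten by its successor already appears in the general-sum incrementing game of \citet{zs}, where the equilibria are selected adversarially.

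\citet{hk} showed that $\widetilde\Theta(\sqrt n)$ time is necessary and sufficient for general algorithms with exact best-response oracles. Their lower bound does not cover perturbed oracles, which allow logarithmically many calls \citep{dh}, and their upper bound concerns a different algorithm. Theorem~\ref{th:upper} shares with their work the idea of combining random sampling with optimization. Its proof also uses the sampling argument of \citet{clarkson}.

Online and Virtual Double Oracle \citep{dinh,vdo} replace the meta-solver with a no-regret learner and respond to its average play. Their rates are polynomial in the number of generated strategies, which can be $n$. The proofs of Theorems~\ref{th:asdo} and~\ref{th:efficient} keep the Nash meta-solver and combine the regret analyses of \citet{fs} and \citet{kv} with a sampling bound, in the spirit of Clarkson's reweighting algorithm.

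\section{Background}

We mostly follow the notation of \citet{dh}. We write $[n]=\{1,\dots,n\}$, $\bm{e}_i$ for the standard basis vectors, and $\Delta_R$ for the probability distributions supported on a set $R$. A \emph{matrix game} is a matrix $\M\in\mathbb{R}^{n\times n}$. The row player minimizes $\M(\p,\q)=\p^\top\M\q$ and the column player maximizes it. We abbreviate $\M(\bm{e}_i,\q)$ to $\M(i,\q)$, and similarly for columns. Define
\[
\brv_r(\q)=\min_i\M(i,\q),\quad \brv_c(\p)=\max_j\M(\p,j),\quad \gap(\p,\q)=\brv_c(\p)-\brv_r(\q).
\]
A pair with gap at most $\varepsilon$ is an $\varepsilon$-NE, and every $\varepsilon$-NE has gap at most $2\varepsilon$.

The subgame with rows $R$ and columns $C$ is denoted $\M[R,C]$. The \emph{restricted gap} of $\tuple{\p,\q}\in\Delta_R\times\Delta_C$ is its gap in this subgame. It is at most $\gamma$ iff
\begin{equation}\label{eq:rgap}
\M(\p,\q')-\M(\p',\q)\leq\gamma\qquad\text{for all }\p'\in\Delta_R,\ \q'\in\Delta_C.
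\end{equation}

\begin{algorithm}[h]
\caption{Double Oracle with an arbitrary oracle}\label{alg:do}
\begin{algorithmic}
\Require Initial pure strategies $k,l$; $\varepsilon>0$
\State $R_1\gets\{k\}$, $C_1\gets\{l\}$
\For{$t=1,2,\dots$}
\State $\tuple{\p_t,\q_t}\gets\mathrm{getNash}(\M[R_t,C_t])$
\State \textbf{if} $\gap(\p_t,\q_t)\leq\varepsilon$ \textbf{then return} $\tuple{\p_t,\q_t}$
\State obtain a row $i$ and a column $j$ from the oracle
\State $R_{t+1}\gets R_t\cup\{i\}$, $C_{t+1}\gets C_t\cup\{j\}$
\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:do}, an \emph{oracle} is any rule for choosing $i$ and $j$. It may be randomized and may depend on the whole matrix and the history. The procedure $\mathrm{getNash}$ may return any NE of the subgame. We denote the value of the subgame by $v_t$, so $\M(\p_t,j)\leq v_t$ for all $j\in C_t$.

SDO is the special case $i=\pbr_r(\q_t)$, $j=\pbr_c(\p_t)$. Here $\pbr_r(\q)$ minimizes $\M(i,\q)-z_i$ over $i$, and $\pbr_c(\p)$ maximizes $\M(\p,j)+z_j$ over $j$. In each call, $z_1,\dots,z_n$ are fresh i.i.d.\ samples from one fixed distribution. We call the distribution \emph{continuous} if it has no atoms. For the standard Gumbel distribution $G(0,1)$, the probability that $\pbr_c(\p)=j$ is proportional to $e^{\M(\p,j)}$ \citep[see][Lemma~1]{dh}. These definitions also make sense for unnormalized vectors $\p,\q$.

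Our upper bounds assume payoffs in $[0,1]$, and our hard games have payoffs in $[-2,2]$. Rescaling affects only constants.

\section{Double Oracle with an Arbitrary Oracle}

\begin{example}\label{ex}
Let $N\geq4$ and $0<\delta\leq N^{-5}/1000$. Both players have $n=N+2$ pure strategies: the \emph{numbers} $1,\dots,N$ and two further strategies $\sfs,\sfx$. Each number $i+1$ beats $i$, the strategy $\sfx$ beats every number, and $\sfs$ beats $\sfx$. Let $\K(i,j)$ be $1$ if $j$ beats $i$, $-1$ if $i$ beats $j$, and $0$ otherwise. Next, define \emph{bonuses}
\[
r_i=i\ \text{ for } i\in[N-1],\qquad r_N=-N^2,\qquad r_\sfs=r_\sfx=0.
\]
The game is given by the skew-symmetric matrix
\[
\HH(i,j)=\K(i,j)+\delta(r_j-r_i).
\]
\end{example}

The entries of $\HH$ and $\K$ differ by at most $2\delta N^2$. For a mixed strategy $\q$ and a number $i$, with the convention $q_0=q_{N+1}=0$, we have
\begin{equation}\label{eq:K}
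\K(i,\q)=q_{i+1}-q_{i-1}+q_\sfx,\qquad \K(\sfx,\q)=q_\sfs-\sum_{j=1}^Nq_j,\qquad \K(\sfs,\q)=-q_\sfx.
\end{equation}
Given a subgame $\HH[R,C]$, we call a number $j\in C$ \emph{open} if $j<N$ and $j+1\notin R$. Likewise, a number $i\in R$ is open if $i<N$ and $i+1\notin C$.

The construction works as follows. Because of $\sfx$, no approximate equilibrium avoids $\sfs$. Once both players have $\sfs$, neither can gain anything in $\K$, so the bonuses decide which equilibrium the subgame has. They push each player to her largest open number, which is exploited by its missing successor. Adding the successor only moves the open number one step up the chain. The penalty on $N$ makes it useless to skip to the end. The next lemma makes this precise. Its case (b) is needed only in the next section.

\begin{lemma}\label{l:open}
Let $\tuple{\p,\q}$ have restricted gap at most $\gamma\leq\delta$ in $\HH[R,C]$. Assume that either
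\begin{enumerate}
\item[(a)] $\sfs\in R\cap C$, or
\item[(b)] $R,C\subseteq[N]$ and each of them contains an open number.
\end{enumerate}
Let $\lambda=1/2$ if $\sfx\in R$ and $\lambda=1$ otherwise, and let $\zeta=15N^5\delta+\gamma/\delta$. If $C$ contains an open number and $b$ is the largest one, then
\[
q_b\geq\lambda-\zeta\qquad\text{and}\qquad\K(b+1,\q)\leq-\lambda+2\zeta.
\]
The same holds with the roles of the players exchanged.
\end{lemma}

\begin{proof}
We first derive bounds that hold whether or not $C$ has an open number, so that they apply to both players. Put $b=0$ if there is none. Define $a,\lambda'$ for the row player in the same way as $b,\lambda$.

Let $\q^\circ=\lambda\bm{e}_b+(1-\lambda)\bm{e}_\sfs$ if $b>0$, and $\q^\circ=\bm{e}_\sfs$ if $b=0$. In both cases (a) and (b), we have $\q^\circ\in\Delta_C$ and $\bm{r}^\top\q^\circ=\lambda b$. Nothing beats $\sfs$, and an open $b$ is beaten only by $b+1\notin R$ and by $\sfx$. By the choice of $\lambda$, it follows that $\K(i,\q^\circ)\geq0$ for all $i\in R$. Symmetrically, there is $\p^\circ\in\Delta_R$ with $\bm{r}^\top\p^\circ=\lambda'a$ and $\K(\p^\circ,j)\leq0$ for all $j\in C$. Hence
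\[
\HH(\p,\q^\circ)\geq\delta(\lambda b-\bm{r}^\top\p),\qquad \HH(\p^\circ,\q)\leq\delta(\bm{r}^\top\q-\lambda'a),
\]
and \eqref{eq:rgap} gives
\begin{equation}\label{eq:sum}
(\bm{r}^\top\q-\lambda b)+(\bm{r}^\top\p-\lambda'a)\geq-\gamma/\delta.
\end{equation}

Next, we bound $\bm{r}^\top\q$ from above. Put $\eta=5\delta N^2$. Applying \eqref{eq:rgap} to $\q^\circ$ and $\bm{e}_i$ yields
\begin{equation}\label{eq:feas}
\K(i,\q)\geq\K(\p,\q^\circ)-4\delta N^2-\gamma\geq-\eta\qquad\text{for all }i\in R.
\end{equation}
We draw three consequences from \eqref{eq:K} and \eqref{eq:feas}. First, $q_\sfx\leq\eta$. This follows by taking $i=\sfs$ in case (a), and it is trivial in case (b). Second, $\sum_{j=1}^Nq_j\leq\lambda+\eta$. This follows by taking $i=\sfx$ if $\sfx\in R$, and it is trivial otherwise. Third, a number $j$ with $b<j<N$ is not an open number of $C$, so $q_j=0$ or $j+1\in R$. In both cases $q_j\leq q_{j+2}+2\eta$. At most $N/2$ applications of this inequality lead to the index $N$ or $N+1$. Therefore
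\begin{equation}\label{eq:tail}
q_j\leq q_N+N\eta\qquad\text{for }b<j\leq N+1.
\end{equation}
The positive bonuses sum to at most $N^2/2$, so \eqref{eq:tail} implies
\begin{equation}\label{eq:high}
\sum_{j=b+1}^Nr_jq_j\leq\frac{N^2}{2}(q_N+N\eta)-N^2q_N\leq\frac{N^3\eta}{2}-q_N.
\end{equation}
If $b>0$, we also have $\sum_{j=1}^br_jq_j\leq(b-1)(\lambda+\eta)+q_b$. Adding this to \eqref{eq:high}, we get
\begin{equation}\label{eq:bonus}
\bm{r}^\top\q-\lambda b\leq q_b-q_N-\lambda+N^3\eta.
\end{equation}
Since $q_b\leq\lambda+\eta$, this gives $\bm{r}^\top\q-\lambda b\leq2N^3\eta$. By \eqref{eq:high}, the last bound holds for $b=0$ as well. By symmetry, $\bm{r}^\top\p-\lambda'a\leq2N^3\eta$.

Now let $b>0$. Substituting the bound for $\p$ and \eqref{eq:bonus} into \eqref{eq:sum}, we obtain
\[
q_b-q_N\geq\lambda-3N^3\eta-\gamma/\delta=\lambda-\zeta.
\]
This proves the first claim. For the second, \eqref{eq:K} and \eqref{eq:tail} give
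\[
\K(b+1,\q)=q_{b+2}-q_b+q_\sfx\leq q_N-q_b+(N+1)\eta\leq-\lambda+2\zeta.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:main}
Let $n=N+2\geq6$, $\delta=N^{-5}/1000$, and $\varepsilon\leq2/5$. Let $\M$ be any matrix whose entries differ from those of $\HH$ by at most $\delta/400$. For every oracle, Algorithm~\ref{alg:do} on $\M$ needs
\begin{enumerate}
\item at least $n-1$ iterations in every run that starts from $k=l=1$;
\item at least $n/4$ iterations in expectation if $k$ is uniformly random.
\end{enumerate}
This remains true if $\mathrm{getNash}$ may return any pair with restricted gap at most $\delta/200$.
\end{theorem}

\begin{proof}
Suppose that the algorithm returns $\tuple{\p,\q}$ in iteration $t$, and write $R=R_t$, $C=C_t$. Since $\HH(\p,\p)=0$, we have $\max_j\HH(\p,j)\geq0$. If some strategy $i$ satisfied $\K(i,\q)\leq-0.45$, the gap in $\M$ would be at least $0.45-2\delta N^2-\delta/200>2/5$. Thus
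\begin{equation}\label{eq:stop}
\K(i,\q)>-0.45\qquad\text{for all }i.
\end{equation}

If $\sfs\notin C$, then $\K(\sfx,\q)+\K(\sfs,\q)=-1$ by \eqref{eq:K}, which contradicts \eqref{eq:stop}. So $\sfs\in C$, and symmetrically $\sfs\in R$.

The restricted gap of $\tuple{\p,\q}$ in $\HH[R,C]$ is at most $\delta/100$. Hence case (a) of Lemma~\ref{l:open} applies with $\zeta=0.025$. If $C$ had an open number, the largest one would satisfy $\K(b+1,\q)\leq-0.45$, again contradicting \eqref{eq:stop}. So $C$ has no open number, and neither has $R$. In other words, for every number $i<N$,
\[
i\in R\ \Rightarrow\ i+1\in C\qquad\text{and}\qquad i\in C\ \Rightarrow\ i+1\in R.
\]

If $k=l=1$, induction shows that both $R$ and $C$ contain $[N]\cup\{\sfs\}$. Therefore $t\geq|R|\geq n-1$. More generally, if $k$ is a number, then $R\cup C$ contains $k,\dots,N$, and so $2t\geq|R|+|C|\geq n-k+1$. Averaging over $k$, with $t\geq1$ for $k\in\{\sfs,\sfx\}$, gives $E[t]\geq n/4$.
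\end{proof}

In particular, SDO needs $n-1$ iterations on $\HH$ for every perturbation, even one tailored to the game. This settles the problem of \citet{dh}. The theorem equally covers correlated or adaptive perturbations, learned oracles, and oracles rewarding diversity. The proof bounds the size of the final subgame, so adding several strategies per iteration does not reduce the number of strategies that must be generated.

Note that the pure pair $\tuple{\bm{e}_\sfs,\bm{e}_\sfs}$ has gap less than $2\delta N$ in $\HH$. So a subgame may contain an excellent pair that its exact equilibria ignore. Any lower bound of this strength must have this feature, because an oracle that knows the game can add the support of an $\varepsilon$-NE in $O(\log n/\varepsilon^2)$ iterations.

\section{Stochastic Double Oracle}

The last observation suggests judging SDO by the strategies it generates, and not by its last equilibrium. In this section, we run Algorithm~\ref{alg:do} without its termination test. With exact best responses this changes nothing: in the bigger-number game, every mixture of the generated strategies has a constant gap for $\Omega(n)$ iterations \citep{zs,lihuang}. We show that perturbations give a quadratic speed-up, and no more.

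\begin{theorem}\label{th:upper}
For all $n\geq3$ and $\varepsilon\in(0,1)$, there are a continuous distribution and $T_0\in O(\sqrt n\log^{3/2}n/\varepsilon^2)$ with the following property. For every $\M\in[0,1]^{n\times n}$, with probability at least $1-4/n^2$, SDO with this distribution satisfies
\[
\gap\Big(\frac1T\sum_{t=1}^T\p_t,\ \frac1T\sum_{t=1}^T\q_t\Big)\leq\varepsilon\qquad\text{for all }T\geq T_0.
\]
\end{theorem}

\begin{proof}
Let $\alpha=\varepsilon/8$, $m=\lceil3\ln(2n)/\alpha^2\rceil$, and $h=\lceil\sqrt{nm}\rceil$. We use the perturbation $4X+2Y+U$, where $X$, $Y$, $U$ are independent, $X$ and $Y$ are Bernoulli with means $1/n$ and $1/h$, and $U$ is uniform on $[0,\alpha]$. We analyze the column oracle; the row oracle is symmetric. Let
\[
V_t=\{j\mid\M(\p_t,j)>v_t+\alpha\},\qquad\tau=\lceil en(m+2)\ln n/h\rceil,\qquad\sigma=\lceil33h\ln n\rceil.
\]

We first show that, with probability at least $1-n^{-2}$, we have $|V_t|\leq h$ for all $t>\tau$. We may assume $h<n$. Call $\p'$ \emph{sparse} if it is uniform on a multiset of $m$ rows. For each of the at most $n^m$ sparse strategies, fix a set $S(\p')$ of $h$ columns with the largest values $\M(\p',j)$. A column is returned whenever it is the only one with $X=1$, which has probability at least $1/(en)$. So the first $\tau$ responses miss a given $S(\p')$ with probability at most $e^{-\tau h/(en)}\leq n^{-m-2}$. With probability at least $1-n^{-2}$, they meet all these sets.

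Assume they do, and let $t>\tau$. Sample $m$ rows from $\p_t$. Since $2ne^{-m\alpha^2/2}<1$, Hoeffding's inequality and a union bound give a sparse $\p'$ with $|\M(\p',j)-\M(\p_t,j)|\leq\alpha/2$ for all $j$. Choose $j_0\in C_t\cap S(\p')$. Every $j\notin S(\p')$ satisfies
\[
\M(\p_t,j)\leq\M(\p',j_0)+\alpha/2\leq\M(\p_t,j_0)+\alpha\leq v_t+\alpha.
\]
Hence $V_t\subseteq S(\p')$, as required.

Next, call an iteration $t$ \emph{critical} for a column $j$ if $|V_t|\leq h$ and $\M(\p_t,j)>v_t+2\alpha$. This is determined before the perturbations of iteration $t$ are drawn. Suppose that in a critical iteration all columns get $X=0$ and $j$ is the only column of $V_t$ with $Y=1$. Then $j$ is the only column whose perturbed utility exceeds $v_t+2\alpha+2$, so it is returned. This event has probability at least
\[
\Big(1-\frac1n\Big)^n\cdot\frac1h\Big(1-\frac1h\Big)^{h-1}\geq\frac1{11h}.
\]
Once $j$ is in the subgame, no iteration is critical for it. Thus $j$ has more than $\sigma$ critical iterations with probability at most $n^{-3}$.

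Altogether, with probability at least $1-2n^{-2}$, each column $j$ satisfies $\M(\p_t,j)\leq v_t+2\alpha$ in all but at most $\tau+\sigma$ iterations. Then, for every $T$,
\[
\brv_c\Big(\frac1T\sum_{t=1}^T\p_t\Big)\leq\frac1T\sum_{t=1}^Tv_t+2\alpha+\frac{\tau+\sigma}{T}.
\]
Combining this with the symmetric bound on $\brv_r$, we see that the gap is at most $\varepsilon/2+2(\tau+\sigma)/T$. It suffices to take $T_0=4(\tau+\sigma)/\varepsilon$, where $\tau+\sigma\in O(\sqrt{nm}\log n)$.
\end{proof}

For the matching lower bound, we hide a winning strategy behind many copies of the numbers from Example~\ref{ex}. SDO then behaves like the following \emph{chain process} with a parameter $\theta\in[0,1]$. Initially, $R=C=\{2\}$. In each round, let $a\in R$ and $b\in C$ be the largest open numbers. Each player independently makes a \emph{step} with probability $1-\theta$ and a \emph{jump} with probability $\theta$. A step of the row player inserts $b+1$ into $R$, and a step of the column player inserts $a+1$ into $C$. A jump inserts a uniformly random element of $\{2,\dots,N\}$ into the player's set. The process \emph{dies} if $R$ or $C$ has no open number at the end of a round. The next lemma is proven in the appendix.

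\begin{lemma}\label{l:chain}
There is $c_0>0$ such that, for all $N$, $\theta\in[0,1]$, and $1\leq T\leq c_0N$, the chain process survives $T$ rounds with probability at least $4/5$.
\end{lemma}

\begin{theorem}\label{th:lower}
There is $c>0$ such that the following holds for all sufficiently large $N$ and $n=N^2+1$. For every continuous distribution, there are initial strategies and a skew-symmetric game $\M\in[-2,2]^{n\times n}$ with a pure NE such that, with probability at least $2/3$, SDO satisfies
\[
\gap(\p,\q)\geq1\qquad\text{for all }t\leq cN,\ \p\in\Delta_{R_t},\ \q\in\Delta_{C_t}.
\]
\end{theorem}

\begin{proof}
The game has $N$ copies of each number in $[N]$ and one more strategy $\sfw$. The payoff of a copy of $i$ against a copy of $j$ is $\HH(i,j)$, where $\delta$ is chosen below. Further, $\M(i,\sfw)=-\M(\sfw,i)=1/2$ for every $i\neq\sfw$, and $\M(\sfw,\sfw)=0$. Thus playing $\sfw$ is a pure NE. As long as neither player has $\sfw$, every pair in the subgame has gap at least $1$. Both players start with a copy of $2$, and we identify $R_t,C_t$ with the sets of numbers they represent.

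Suppose that $R_t,C_t\subseteq\{2,\dots,N\}$ both contain an open number, and let $a$ be the largest one in $R_t$. By case (b) of Lemma~\ref{l:open} with $\gamma=0$, the strategy $\p_t$ gives the copies of $a$ probability at least $1-15N^5\delta$. So the utility vector $\p_t^\top\M$ is entrywise within $O(N^5\delta)$ of the vector $\bm{g}$ that equals $1$ on the copies of $a+1$, $-1$ on the copies of $a-1$, $1/2$ on $\sfw$, and $0$ elsewhere. Up to a permutation, $\bm{g}$ does not depend on $a$.

Ties among perturbed utilities have probability zero. Hence the distribution of the response depends continuously on the utility vector. We fix $\delta$ so small that replacing $\p_t^\top\M$ by $\bm{g}$ changes this distribution by at most $1/N$ in total variation.

Consider the response to $\bm{g}$. Swapping the perturbations of two columns shows that a column is returned at least as often as any column of smaller or equal utility. Therefore the $N-2$ numbers other than $a\pm1$ all have the same probability $u\leq1/(N-2)$, and $a-1$ has probability at most $u$. Moreover, $\sfw$ has probability at most $1/N$, since $N$ columns have a larger utility. Put $\theta=(N-2)u$, which does not depend on $a$. It follows that $\pbr_c(\p_t)$ is within total variation $O(1/N)$ of the column player's move in the chain process, with an absolute implied constant. By skew-symmetry, the same holds for the row player with the same $\theta$.

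Let $T=\lfloor cN\rfloor$ with $c\leq c_0$. We can couple SDO with the chain process so that, except with probability $O(T/N)$, they make the same moves for $T$ rounds or until the process dies. The process never inserts $\sfw$. By Lemma~\ref{l:chain}, SDO avoids $\sfw$ for $T$ iterations with probability at least $4/5-O(c)$. This is at least $2/3$ for a small enough $c$.
\end{proof}

\section{Averaged Stochastic Double Oracle}

By Theorem~\ref{th:lower}, changing only the output of SDO cannot make it logarithmic. We now also change the strategy to which the oracle responds. \emph{Averaged SDO} (ASDO), shown in Algorithm~\ref{alg:asdo}, responds to the sum of all previous subgame equilibria and draws $L$ responses for each player in each iteration. If it does not return within $T$ iterations, it is restarted from scratch.

\begin{algorithm}[h]
\caption{One run of Averaged Stochastic Double Oracle}\label{alg:asdo}
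\begin{algorithmic}
\Require Initial pure strategies $k,l$; $\varepsilon>0$; integers $T,L$
\State $R_0\gets\{k\}$, $C_0\gets\{l\}$, $\bm{P}_0\gets\bm{0}$, $\bm{Q}_0\gets\bm{0}$
\For{$t=1,\dots,T$}
\State $R_t\gets R_{t-1}\cup\{L\text{ independent samples of }\pbr_r(\bm{Q}_{t-1})\}$
\State $C_t\gets C_{t-1}\cup\{L\text{ independent samples of }\pbr_c(\bm{P}_{t-1})\}$
\State $\tuple{\p_t,\q_t}\gets\mathrm{getNash}(\M[R_t,C_t])$
\State $\bm{P}_t\gets\bm{P}_{t-1}+\p_t$, $\bm{Q}_t\gets\bm{Q}_{t-1}+\q_t$
\State \textbf{if} $\gap(\bm{P}_t/t,\bm{Q}_t/t)\leq\varepsilon$ \textbf{then return} $\tuple{\bm{P}_t/t,\bm{Q}_t/t}$
\EndFor
\end{algorithmic}
\end{algorithm}

For the analysis, we let a run complete all $T$ iterations. Let $\bm{y}_t$ be the distribution of $\pbr_c(\bm{P}_{t-1})$ given the previous iterations, and put $\rho=\sqrt{2\ln(2TL+2)/L}$. The next lemma shows that $\p_t$ does well against $\bm{y}_t$, although it was computed from only $L$ samples. The error does not involve $n$.

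\begin{lemma}\label{l:sample}
Let $\M\in[0,1]^{n\times n}$, and let $\varphi\colon[0,1]\to\mathbb{R}$ be nondecreasing and $\ell$-Lipschitz. For each $t\leq T$, there is a random variable $\xi_t\geq0$ with $E[\xi_t]\leq4\ell\rho$ and
\[
\sum_jy_{t,j}\,\varphi(\M(\p_t,j))\leq\varphi(v_t)+\xi_t.
\]
\end{lemma}

\begin{proof}
We may assume $\varphi(0)=0$. Condition on the previous iterations and on $R_t$. The new columns $j_1,\dots,j_L$ are still i.i.d.\ with distribution $\bm{y}_t$. Define
\[
\xi_t=\sup_{\p\in\Delta_{R_t}}\Big|\sum_jy_{t,j}\,\varphi(\M(\p,j))-\frac1L\sum_{a=1}^L\varphi(\M(\p,j_a))\Big|.
\]
The claimed inequality holds because $\M(\p_t,j_a)\leq v_t$ for all $a$. Let $\sigma_1,\dots,\sigma_L$ be independent uniform signs. Symmetrization and the contraction principle \citep[Theorem~4.12]{lt} give, in this order,
\[
E[\xi_t]\leq\frac2LE\sup_{\p\in\Delta_{R_t}}\Big|\sum_a\sigma_a\varphi(\M(\p,j_a))\Big|\leq\frac{4\ell}LE\sup_{\p\in\Delta_{R_t}}\Big|\sum_a\sigma_a\M(\p,j_a)\Big|.
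\]
The last supremum is attained at one of the at most $TL+1$ rows of $R_t$. Given the columns, it is thus a maximum of at most $2TL+2$ centered sub-Gaussian variables with variance proxy $L$. Its expectation is at most $\sqrt{2L\ln(2TL+2)}=L\rho$.
\end{proof}

\begin{theorem}\label{th:asdo}
Let $n\geq2$, $\M\in[0,1]^{n\times n}$, $\varepsilon\in(0,1)$, and $T=\lceil8\ln n/\varepsilon\rceil$. For a suitable $L\in O(\log(T/\varepsilon)/\varepsilon^2)$, ASDO with perturbations from $G(0,1)$ finds an $\varepsilon$-NE in at most $2T$ expected iterations.
\end{theorem}

\begin{proof}
Let $\Phi_t=\ln\sum_je^{\M(\bm{P}_t,j)}$. The probability $y_{t,j}$ is proportional to $e^{\M(\bm{P}_{t-1},j)}$. So Lemma~\ref{l:sample} with $\varphi=\exp$ and $\ell=e$, together with $v_t\geq0$, gives
\[
\Phi_t-\Phi_{t-1}=\ln\sum_jy_{t,j}\,e^{\M(\p_t,j)}\leq\ln(e^{v_t}+\xi_t)\leq v_t+\xi_t.
\]
Hence $\brv_c(\bm{P}_T)\leq\Phi_T\leq\ln n+\sum_t(v_t+\xi_t)$. The same argument for the game $\bm{1}-\M^\top$ gives $\brv_r(\bm{Q}_T)\geq-\ln n+\sum_t(v_t-\xi_t')$ with $E[\xi'_t]\leq4e\rho$. Consequently,
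\[
E\big[\gap(\bm{P}_T/T,\bm{Q}_T/T)\big]\leq\frac{2\ln n}T+8e\rho.
\]
Choose $L$ so that $8e\rho\leq\varepsilon/4$. The expected gap is then at most $\varepsilon/2$. By Markov's inequality, each run succeeds with probability at least $1/2$.
\end{proof}

For constant $\varepsilon$, ASDO generates $O(\log n\log\log n)$ strategies. Its iteration bound is smaller by a factor of $1/\varepsilon$ than the one of \citet{dh} for perturbed Fictitious Play, but its bound on the total number of oracle calls is larger.

\section{Efficient Perturbations}

In games with an inner structure, \citet{dh} perturb the rewards of transitions or terminal states, which avoids enumerating the pure strategies. They observed experimentally that this speeds up SDO on two families of POSGs. Theorem~\ref{th:main} rules out a general guarantee of this kind, since $\HH$ has a succinct description.

\begin{corollary}
For every $m\geq3$, there is a zero-sum POSG with $O(m^2)$ states, two actions per player, and rewards in $[-1,1]$, together with initial strategies, such that Algorithm~\ref{alg:do} needs at least $2^m-1$ iterations for every oracle and every $\varepsilon\leq1/10$.
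\end{corollary}

\begin{proof}
Let $n=2^m$ and take $\HH$ as in Theorem~\ref{th:main}. The players observe nothing and choose one bit in each of $m$ rounds, so their pure strategies are $m$-bit strings. We identify the strings, in increasing order, with $1,\dots,N,\sfx,\sfs$. Let $\nu(i)=\sum_{a=0}^{m-1}2^ai_a$ be the integer encoded by the bits $i_a$ of a strategy $i$, and write
\[
\HH(i,j)=F(i,j)+\delta\sum_{a=0}^{m-1}2^a(j_a-i_a).
\]
We have $r_i=\nu(i)+1$ for all but the last three strings. So $F(i,j)\in[-2,2]$ is determined by whether $\nu(j)-\nu(i)$ is $1$, $-1$, or neither, and by which of the last three strings, if any, $i$ and $j$ are. A finite automaton of constant size reading both strings decides these conditions. Unrolling it gives $O(m)$ states.

With probability $1/2$, the POSG starts in this automaton and pays $F(i,j)/2$ at the end. For each $a$, with probability $1/(2m)$, it starts in a component with $O(m)$ states that records the bits $i_a,j_a$ and pays $m\delta2^{a-1}(j_a-i_a)$. The resulting matrix game is $\HH/4$, so Theorem~\ref{th:main} applies.
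\end{proof}

On the other hand, ASDO provably works with efficient perturbations if the payoff is bilinear in a small number of features. Suppose that $\M(i,j)=\bm{f}_i^\top\bm{A}\bm{g}_j\in[0,1]$, where $\bm{f}_i,\bm{g}_j\in\{0,1\}^d$ and $\bm{A}\in[-1,1]^{d\times d}$. After normalization, this covers path-planning games, where the features are edges. It also covers extensive-form games with perfect recall, where the features are sequences of a player's actions \citep{kms}. For the latter, variants of DO that grow the game tree are known \citep{bosansky}; ASDO keeps the normal-form subgames. We perturb one reward per feature. That is, for a random $\bm{z}\in\mathbb{R}^d$, the response $\pbr_c(\bm{P})$ maximizes $\M(\bm{P},j)+\bm{z}^\top\bm{g}_j$, and $\pbr_r(\bm{Q})$ minimizes $\M(i,\bm{Q})-\bm{z}^\top\bm{f}_i$.

\begin{theorem}\label{th:efficient}
Let $\varepsilon\in(0,1)$ and $T=\lceil256d^3/\varepsilon^2\rceil$, and let $\bm{z}$ be uniform on $[0,\sqrt{dT}]^d$. For a suitable $L\in O(\log(T/\varepsilon)/\varepsilon^2)$, ASDO finds an $\varepsilon$-NE of such a game in at most $2T$ expected iterations.
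\end{theorem}

\begin{proof}
We use the following case of \citet[Theorem~1.1]{kv}. Suppose that the decisions lie in $\{0,1\}^d$, the reward vectors have $\ell_1$-norm at most $\kappa$, and the rewards lie in $[0,1]$ (or in $[-1,0]$). Then, for $\eta\leq1$ and any fixed sequence of $T$ reward vectors, following the leader perturbed uniformly on $[0,1/\eta]^d$ has expected regret at most $\eta\kappa T+d/\eta$.

Here the reward vectors are $\bm{A}^\top\sum_ip_{t,i}\bm{f}_i$, so we take $\kappa=d^2$ and $\eta=1/\sqrt{dT}$. Since $\bm{y}_t$ is a function of $\p_1,\dots,\p_{t-1}$, the bound applies to every realized sequence:
\[
\brv_c(\bm{P}_T)\leq\sum_{t=1}^T\M(\p_t,\bm{y}_t)+2\sqrt{d^3T}.
\]
The proof of Lemma~\ref{l:sample} does not depend on the form of the perturbations. With $\varphi$ the identity, it gives $\M(\p_t,\bm{y}_t)\leq v_t+\xi_t$. Together with the symmetric bounds for the row player, the expected final gap is at most $4\sqrt{d^3/T}+8\rho$. This is at most $\varepsilon/2$ for a suitable $L$, and we conclude as in Theorem~\ref{th:asdo}.
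\end{proof}

\section{Conclusions}

No choice of pure responses makes DO sublinear in the worst case. In particular, SDO is not logarithmic. Perturbations become useful in all games once the subgame equilibria are averaged. Averaging the output gives $\widetilde\Theta(\sqrt n)$ iterations, and responding to the average gives $O(\log n)$.

Theorem~\ref{th:main} uses the fact that DO never discards a strategy, and it does not apply to variants that do. Their limits depend on a question that we have not resolved: does every game have \emph{some} subgame of polylogarithmic size with an exact equilibrium that is an $\varepsilon$-NE of the whole game?

\begin{thebibliography}{99}
\bibitem[Alth\"ofer(1994)]{althofer} I.~Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra and its Applications}, 199, 1994.
\bibitem[Bo\v{s}ansk\'y et~al.(2014)]{bosansky} B.~Bo\v{s}ansk\'y, C.~Kiekintveld, V.~Lis\'y, and M.~P\v{e}chou\v{c}ek. An exact double-oracle algorithm for zero-sum extensive-form games with imperfect information. \emph{JAIR}, 51, 2014.
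\bibitem[Clarkson(1995)]{clarkson} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42(2), 1995.
\bibitem[Dinh et~al.(2022)]{dinh} L.~C. Dinh et al. Online double oracle. \emph{TMLR}, 2022.
\bibitem[Dziwoki and Hor\v{c}\'ik(2026)]{dh} A.~Dziwoki and R.~Hor\v{c}\'ik. Perturbing best responses in zero-sum games. In \emph{AAAI}, 2026. arXiv:2511.12523.
\bibitem[Freund and Schapire(1999)]{fs} Y.~Freund and R.~E. Schapire. Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior}, 29, 1999.
\bibitem[Hazan and Koren(2016)]{hk} E.~Hazan and T.~Koren. The computational power of optimization in online learning. In \emph{STOC}, 2016.
\bibitem[Kalai and Vempala(2005)]{kv} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3), 2005.
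\bibitem[Koller et~al.(1994)]{kms} D.~Koller, N.~Megiddo, and B.~von Stengel. Fast algorithms for finding randomized strategies in game trees. In \emph{STOC}, 1994.
\bibitem[Lanctot et~al.(2017)]{lanctot} M.~Lanctot et al. A unified game-theoretic approach to multiagent reinforcement learning. In \emph{NeurIPS}, 2017.
\bibitem[Ledoux and Talagrand(1991)]{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Li and Huang(2026)]{lihuang} B.~Li and L.~Huang. Interior meta-solvers break an exponential double oracle barrier. arXiv:2612.39194, 2026.
\bibitem[Lipton and Young(1994)]{lipton} R.~J. Lipton and N.~E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In \emph{STOC}, 1994.
\bibitem[McMahan et~al.(2003)]{mcmahan} H.~B. McMahan, G.~J. Gordon, and A.~Blum. Planning in the presence of cost functions controlled by an adversary. In \emph{ICML}, 2003.
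\bibitem[Wang et~al.(2026)]{vdo} R.~Wang, F.~Aristi Reina, and K.~Papadaki. Virtual double oracle: Faster convergence by leveraging strategies that were watching all along. In \emph{NeurIPS}, 2026. arXiv:2611.22806.
\bibitem[Zhang and Sandholm(2024)]{zs} B.~H. Zhang and T.~Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. In \emph{IJCAI}, 2024.
\bibitem[Zhang et~al.(2026)]{global} J.~Zhang, F.~Yang, J.~Wang, C.~Wang, and X.~Zhang. Global policy-space response oracles for two-player zero-sum games. In \emph{ICML}, 2026. arXiv:2605.28273.
\end{thebibliography}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{l:chain}]
Throughout, $c_0$ is a sufficiently small absolute constant. If $\theta<1/(20T)$, then with probability at least $9/10$ there is no jump in $T$ rounds. In that case $R=C=\{2,\dots,t+2\}$ after $t$ rounds, and $t+2$ is open. So assume $\theta\geq1/(20T)$ and put $D=\lceil12/\theta\rceil$. Then $D\leq13/\theta\leq260T<N-1$.

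Within a round, we perform the two insertions one at a time, with steps before jumps. The \emph{seeds} are $2$, $N+1$, and all numbers on which a jump has landed so far. A jump is \emph{bad} if it lands within distance $D$ of an existing seed or within distance $1$ of an element of $R\cup C$. Otherwise, it is \emph{good}. In the first $t$ rounds, let $J_t$ count the jumps of the column player, and let $B_t$ count the bad jumps of both players. We claim that the number of open rows after $t$ rounds is at least
\[
Z_t=1+J_t-3B_t-2t/D.
\]

Inserting a column closes at most one open row, and a good column jump closes none. Inserting a row closes no open row, and a good row jump creates a new one. Call a row step \emph{wasted} if it creates no open row, and let $W_t$ count such steps. Then there are at least $1+J_t-B_t-W_t$ open rows. It remains to prove $W_t\leq2B_t+2t/D$.

A row step inserts a number $b+1$ that was not in $R$. It is wasted only if $b+1=N$ or $b+2\in C$. In the latter case, the column $b+2$ was not inserted by a step, as that would require $b+1\in R$. So in both cases $z=b+2$ is a seed with $z-1\in R$. Different wasted steps give different seeds.

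Call a seed $z$ \emph{crowded} if $[z-D,z-1]$ contains a seed. Initially no seed is crowded, and a good jump creates no crowded seed. A bad jump creates at most two, namely its landing point and the next seed above it. So at most $2B_t$ seeds are crowded after $t$ rounds. Now let $z$ be a seed that is not crowded at that time and has $z-1\in R$. Each element of $R\cup C$ that is not a seed was inserted by a step, so its predecessor is also in $R\cup C$. Hence all of $z-1,\dots,z-D$ were inserted by steps. These intervals are disjoint for different such $z$, and there have been at most $2t$ steps. So there are at most $2t/D$ such seeds, which proves the claim.

Stop the process at the end of the first round in which it dies or the total number of jumps exceeds $40\theta T$, and at the latest after $T$ rounds. By Markov's inequality, the number of jumps exceeds this limit with probability at most $1/20$. Whenever a jump is made before stopping, there are at most $40\theta T+3\leq100\theta T$ seeds, and $|R\cup C|\leq2T+1$. The number of bad landing points is thus at most
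\[
(2D+1)\cdot100\theta T+3(2T+1)\leq3000T.
\]
So, given the past, a round contains a bad jump with probability at most $6000\,\theta T/(N-1)$. A round contains at most two bad jumps, and it contains a column jump with probability $\theta$. Since $20^{2/D}\leq e^{\theta/2}$, for small $c_0$ we obtain
\[
E\big[20^{Z_t-Z_{t+1}}\mid\text{first $t$ rounds}\big]\leq20^{2/D}\Big(1-\frac{19}{20}\theta+20^6\cdot\frac{6000\,\theta T}{N-1}\Big)\leq e^{\theta/2}\Big(1-\frac\theta2\Big)\leq1.
\]
Hence the stopped sequence $20^{-Z_t}$ is a nonnegative supermartingale starting at $1/20$. By the maximal inequality, $Z_t\leq0$ occurs with probability at most $1/20$. This bounds the probability that $R$ runs out of open numbers before stopping, and the same bound holds for $C$. The process therefore survives $T$ rounds with probability at least $1-3/20\geq4/5$.
\end{proof}

\end{document}
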